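\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\ql}{\underline{q}}
\newcommand{\qh}{\bar{q}}

\title{Screening Workers with Concealable Eligibility:\\ Which Affirmative Action Policies Cannot Backfire?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer screens workers by their private cost of work, and workers in a targeted group can prove their status or hide it. This paper asks which policies are guaranteed to harm no worker. Under two diminishing-returns conditions, every reward that is a non-decreasing function of the numbers hired from each group has this guarantee. This holds for any finite evidence structure and needs no ordering of the cost distributions. Conversely, with two groups, no other Lipschitz policy based on the targeted workers' contracts and the number of other hires has the guarantee at every intensity. Every non-flat credit that rises with hours or wages, at a marginal wage rate bounded below one, can reduce eligible employment while helping no worker. A proportional wage credit at rate $\tau$ can destroy a fraction of the eligible jobs arbitrarily close to $(1-\tau)/(3-\tau)$. With two groups and concave eligible labor supply, this is the exact worst case. The same credits are harmless if status is public or if contracts cannot depend on it.
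\end{abstract}

\newpage
\section{Introduction}

Governments that want firms to employ disadvantaged workers have many instruments. They can pay a bonus per hire, reimburse a share of wages, reward full-time positions, or fine firms that miss a target. Eligibility often rests on a status that the worker can document but can also keep to himself, such as a criminal record or past receipt of welfare. The Work Opportunity Tax Credit (WOTC) in the United States is a prominent case.

Huang (2026) models this situation as a screening problem with an eligible \emph{trait} group and an ineligible \emph{non-trait} group. He studies the optimal contracts under a proportional wage credit when the two cost distributions are ordered by likelihood ratio. He also draws a general lesson: a trait worker can always fall back on the non-trait contracts, so the credit cannot hurt him. The fallback, however, compares two workers under one policy. A policymaker needs to compare one worker under two policies. We therefore ask: Which policies are sure to leave every worker at least as well off as no policy? How much damage can the others do?

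We answer these questions in a model with finitely many groups, an arbitrary relation describing who can pass as whom, and a general cost function. Menus are deterministic, and there is a smallest job. We call an economy \emph{regular} if it has diminishing returns to job size and to wage increases. We call a policy \emph{safe} if it lowers no worker's payoff.

Our first main result (part 1 of Theorem~\ref{thm:main}) is that \emph{head-count policies} are safe in every regular economy. These are rewards that are non-decreasing functions of the number hired from each group. They include flat hiring credits and hard hiring floors. The guarantee covers every cost type in every group, targeted or not.

Our second main result (part 2 of Theorem~\ref{thm:main}) is the converse, for which two groups suffice. Take any policy that depends, in a Lipschitz way, on the distribution of jobs and wages among trait workers and on the number of non-trait hires. If it is safe in all regular economies and at all intensities, then it is a head-count policy.

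For credits paid worker by worker, the failure occurs at full intensity. Consider any non-flat credit that is non-decreasing in the job and the wage, with a marginal rate bounded below one. In some regular economy the firm favors trait workers when there is no credit, and it stops doing so once the credit is introduced (Theorem~\ref{thm:credit}). Eligible employment falls and no worker gains. For the proportional credit at rate $\tau$, with two groups and concave trait labor supply, the worst-case loss is exactly a fraction $(1-\tau)/(3-\tau)$ of the eligible jobs (Theorem~\ref{thm:sharp}). At a rate of 40\%, this is about 23\%.

The option to conceal is what causes the harm. All of these credits are safe when status is public, and also when the firm must offer everyone one menu (Proposition~\ref{prop:bench}). Thus the general lesson in Huang (2026) does not hold. Our examples for these credits have two jobs and a non-monotone likelihood ratio, so they lie outside the two cases in his main theorem.

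On the methodological side, we obtain comparative statics without solving for the optimal contracts. We show that, after dominated wage offers are trimmed, profit is supermodular in menus: the union of two menus and their greatest common lower bound together earn at least as much as the original pair. The inequality holds group by group, and both operations preserve every evidence constraint. This is why the evidence structure can be arbitrary.

\subsection*{Related Literature}

We use the screening framework of Mussa and Rosen (1978) and the demand-profile representation of Wilson (1993). Concealment gives an agent a type-dependent outside option, as in Jullien (2000), although here the principal chooses that option. The closest paper is Huang (2026), from which we take the two-group model and the question of incidence.

Several papers study richer evidence structures when the objective is linear in the allocation. Sher and Vohra (2015) characterize optimal mechanisms through an incentive graph and give conditions for them to be deterministic. Fiat et al.\ (2016) and Devanur et al.\ (2020) study a closely related problem on chains and partial orders. The latter show that posted prices are optimal on any partial order under declining marginal revenue, a condition also used by Che and Gale (2000). Our Assumption~\ref{assu:wage} is its labor-market version. With one good and posted prices there is only a participation margin, whereas our negative results come from substitution between jobs. Vaidya (2023) and Ali, Lewis, and Vasserman (2023) compare welfare across disclosure regimes. We hold the regime fixed and vary the subsidy.

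The passage from supermodularity to comparative statics is due to Topkis (1998), and we compare sets of optima in the weak sense of Che, Kim, and Kojima (2019). Concave functions of price differences are a familiar source of supermodularity. The additional work here is to handle the jobs that drop out when two menus are merged.

That policies can miss their target is well known. Coate and Loury (1993) obtain harm through beliefs and investment, and Burtless (1985) documents stigma. Katz (1996) reviews wage subsidies, and Jain, Mommaerts, and Weaver (2026) find null effects of the WOTC. Weyl and Fabinger (2013) study incidence under market power. Our backfiring examples are relatives of Edgeworth's taxation paradox, on which see Armstrong and Vickers (2023). We know of no earlier characterization of the policies that are immune to this effect under screening with evidence.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:safe} characterizes the safe policies. Section~\ref{sec:credits} treats wage-based credits. Section~\ref{sec:policy} discusses policy, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:pfs} contains the proofs.

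\section{Screening Model with Evidence}\label{sec:model}

A principal (she) faces a continuum of agents (he). An agent has a cost type $\theta\in[0,1]$ and a group $j$ in a finite set $J$. The mass of group-$j$ agents with type at most $\theta$ is $F^j(\theta)$. It has a density $f^j$, and $F^j(1)>0$. An \emph{evidence structure} is a preorder on $J$, where $j\succeq i$ means that a member of $j$ can pass as a member of $i$. A \emph{two-group economy} has $J=\{N,T\}$, where $T$ can pass as $N$ but not conversely.

The set of jobs $Q\subset(0,\infty)$ is compact, with least element $\ql$ and greatest element $\qh$. It may be finite or an interval, and $q$ may be read as hours. We need $\ql>0$ for a hire to be a meaningful event. Job $q$ produces $V(q)$ and costs the agent $C(q,\theta)$. At wage $w$ the agent gets $w-C(q,\theta)$, and the principal gets the \emph{margin} $V(q)-w$. Walking away is job $0$, with zero output, cost, and wage.

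A \emph{gap} is an interval $[a,b)$ between two consecutive points of $Q\cup\{0\}$. We extend $V$ and $C(\cdot,\theta)$ linearly across the gaps and assume that
\[
V(q)=\int_0^q v(x)\,dx,\qquad C(q,\theta)=\int_0^q m(x,\theta)\,dx,
\]
where $v$ and $m$ are constant in $x$ on each gap. The marginal cost $m$ is continuously differentiable in $\theta$ with $m_\theta>0$, and $v,m,m_\theta$ are bounded and measurable. Finally, $0\le m(x,0)\le v(x)$, so no job is too large for the most efficient type.

\subsection{Timeline}

The government announces a policy, and each agent learns $(\theta,j)$. The principal then commits to one menu for each group. Finally, each agent presents evidence and picks a contract, or walks away. As in Huang (2026), the policy depends on true group membership, and we consider deterministic direct mechanisms in which agents present all their evidence (see Bull and Watson, 2007).

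\subsection{Agent's Problem}

\begin{defn}[Menu]
A menu assigns each type a job $q(\theta)\in Q\cup\{0\}$ and a wage $w(\theta)$, with $w(\theta)=0$ if $q(\theta)=0$, such that for all $\theta,\theta'$,
\[
U(\theta):=w(\theta)-C(q(\theta),\theta)\ \ge\ \max\{0,\ w(\theta')-C(q(\theta'),\theta)\}.
\]
\end{defn}

Thus a menu is individually rational and incentive compatible within its group.

\begin{defn}[Across-Group Incentive Compatibility]
A profile of menus is feasible if $U^j(\theta)\ge U^i(\theta)$ for all $\theta$ whenever $j\succeq i$.
\end{defn}

\subsection{Principal's Objective}

Let $\Pi^j=\int[V(q^j(\theta))-w^j(\theta)]\,dF^j(\theta)$ and $\Pi=\sum_j\Pi^j$. The \emph{head count} $n^j$ is the mass of group-$j$ agents who are hired. A \emph{policy} $G$ is a payment to the principal, possibly negative, that depends on the contracts signed. An \emph{optimum under $G$} is a feasible profile that maximizes $\Pi+G$ and has a finite value. A \emph{laissez-faire optimum} is an optimum under $G=0$.

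\begin{defn}[Safety]
A policy is safe in an economy if, for every optimum under the policy, there is a laissez-faire optimum that gives no agent a higher payoff.
\end{defn}

When laissez-faire payoffs are unique, this says that nobody loses from the policy. We consider three classes of policies.
\begin{itemize}
\item A \emph{head-count policy} pays $g((n^j)_{j\in J})$, where $g$ is non-decreasing and may take the value $-\infty$. Examples are flat credits and hard floors on head counts.
\item An \emph{increasing credit} pays $S(q,w)\ge0$ for each trait agent hired at $(q,w)$, where $S$ is non-decreasing in both arguments on $(0,\infty)\times[0,\infty)$. The \emph{proportional credit} of Huang (2026) is $S=\tau w$.
\item A \emph{Lipschitz payroll policy} pays $G(\mu,n^N)$, where the \emph{payroll} $\mu$ is the measure of contracts $(q,w)$ held by hired trait agents. We require $G$ to be continuous under weak convergence of payrolls supported in a common compact set. For each finite list of jobs $q_1<\dots<q_K$, we also require
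\begin{equation}\label{eq:Gamma}
\Gamma(w,a,L):=G\Big(\sum_k a_k\delta_{(q_k,w_k)},\,L\Big)
\end{equation}
to be locally Lipschitz on $\mathbb R_+^{2K+1}$, and to grow at most linearly in $w$ for bounded $(a,L)$.
\end{itemize}
Payroll policies need not be additive across workers or monotone. They include fines for missing targets on representation, on the wage bill, or on hours.

\section{Safe Policies}\label{sec:safe}

We first describe menus by wage schedules. We then establish the key property of the principal's profit and state the main theorem.

\subsection{The Agent's Problem}

The \emph{schedule} and the \emph{thresholds} of a menu are
\[
W(q)=\min_{\theta}\{U(\theta)+C(q,\theta)\},\qquad t(x)=\sup\{\theta:q(\theta)>x\},
\]
for $q\in[0,\qh]$ and $x\in[0,\qh)$, with $\sup\emptyset=0$. Here $W(q)$ is the highest wage at which job $q$ could be added without raising anyone's payoff. The function $t$ is non-increasing, right-continuous, and constant on gaps.

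\begin{lemma}\label{lemma:schedule}
Every menu satisfies the following.
\begin{enumerate}
\item $U(\theta)=U(1)+\int_0^{\qh}[m(x,t(x))-m(x,\theta)]^+dx$ and $W(q)=U(1)+\int_0^q m(x,t(x))\,dx$.
\item $U(\theta)=\max_{q\in[0,\qh]}\{W(q)-C(q,\theta)\}$. A point $q$ attains the maximum if and only if $t(x)\ge\theta$ for $x<q$ and $t(x)\le\theta$ for $x>q$. Moreover, $w(\theta)=W(q(\theta))$.
\item $W(0)=[W(\ql)-C(\ql,1)]^+$, $\;C(\ql,t(0))=\min\{W(\ql),C(\ql,1)\}$, and $W(\qh)=U(0)+C(\qh,0)$.
\item When the menu is offered to group $j$, the head count is $F^j(t(0))$ and the profit is
\begin{equation}\label{eq:profit}
\Pi^j(W)=\int_0^{\qh}\big[v(x)-m(x,t(x))\big]F^j(t(x))\,dx-W(0)F^j(1).
\end{equation}
\end{enumerate}
Furthermore, a laissez-faire optimum exists.
\end{lemma}

We can therefore identify a menu with its schedule. Payoff functions are ordered exactly when schedules are, so feasibility means $W^j\ge W^i$ for $j\succeq i$. The head count is a non-decreasing function of the entry wage $W(\ql)$.

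Suppose the principal posts an upper semicontinuous wage function $y$ on $Q$ and lets each agent choose a job or leave. We write $[y]$ for the schedule of the resulting menu. The map $y\mapsto[y]$ preserves order, $[y]\ge y$ on $Q$, and $[W]=W$ for every schedule $W$.

\subsection{The Principal's Problem}

We begin with two benchmarks in which concealment plays no role.

\begin{prop}\label{prop:bench}
Let there be two groups. If status is public, so that there is no across-group constraint, every increasing credit is safe. The same holds if the principal must offer both groups one menu.
\end{prop}

With concealment we need two assumptions. Define
\[
\rho(x,\theta)=\frac{v(x)-m(x,\theta)}{m_\theta(x,\theta)},\qquad
\varphi^j(x,\theta)=f^j(\theta)\,\rho(x,\theta)^+-F^j(\theta).
\]
The ratio $\rho$ is the marginal surplus per unit of information rent. Where $\rho\ge0$, the term $\varphi^j$ is the marginal profit from paying more for the $x$-th unit of work when the threshold is $\theta$.

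\begin{assu}[Diminishing Returns to Job Size]\label{assu:size}
$\rho(x,\theta)$ is non-increasing in $x$.
\end{assu}

\begin{assu}[Diminishing Returns to Wage Increases]\label{assu:wage}
For every $j$ and $x$, $\varphi^j(x,\theta)$ is non-increasing in $\theta\in(0,1)$.
\end{assu}

An economy is \emph{regular} if both hold. Neither assumption compares one group with another. If $C(q,\theta)=c(q)+\theta q$, it suffices that $V-c$ be concave on $[0,\qh]$ and that each $F^j$ be concave. This covers the quadratic cost and the power distributions in the examples of Huang (2026), for any compact $Q\subset(0,P]$, where $P$ is his output price.

Call a schedule \emph{lean} if its margin $V-W$ is non-decreasing on $Q$. Restricting attention to increasing margins is a standard step in nonlinear pricing. We need a version that respects all the evidence constraints at once.

\begin{lemma}[Trimming]\label{lemma:trim}
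Let Assumption~\ref{assu:size} hold.
\begin{enumerate}
\item If $y$ is continuous and $V-y$ is non-decreasing on $Q$, then the thresholds of $[y]$ satisfy $\rho(x,t(x))\ge0$ for all $x\ge\ql$. In particular, $[y]$ is lean.
\item There is an order-preserving map $W\mapsto W^\downarrow$ such that $W^\downarrow$ is lean, $W^\downarrow\le W$, and $W^\downarrow(\ql)=W(\ql)$. It weakly raises the principal's margin on every type, and strictly so on every type whose payoff it lowers.
\end{enumerate}
\end{lemma}

Define $W_1\vee W_2=[\max\{W_1,W_2\}]$ and $W_1\wedge W_2=[\min\{W_1,W_2\}]$. The first is the union of the two menus.

\begin{lemma}[Supermodularity]\label{lemma:super}
In a regular economy, for every group $j$ and all lean schedules $W_1,W_2$,
\[
\Pi^j(W_1\vee W_2)+\Pi^j(W_1\wedge W_2)\ \ge\ \Pi^j(W_1)+\Pi^j(W_2).
\]
\end{lemma}

We can now state the characterization.

\begin{thm}\label{thm:main}\leavevmode
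\begin{enumerate}
\item In every regular economy, with any evidence structure, every head-count policy is safe. Moreover, if an optimum under the policy exists, then for each laissez-faire optimum some optimum under the policy gives almost every agent at least as much.
\item Let $G$ be a Lipschitz payroll policy. Then $\lambda G$ is safe in every regular two-group economy for every $\lambda\in(0,1]$ if and only if there is a non-decreasing $g$ such that
\[
G(\mu,n^N)=g(n^T,n^N)
\]
for all $n^N\ge0$ and every payroll $\mu$ that a menu can generate, where $n^T$ is the total mass of $\mu$.
\end{enumerate}
\end{thm}

Part 1 is not a revealed-preference statement. Revealed preference shows only that a hiring credit raises the subsidized head count. The theorem says that the principal does not finance the new hires at the expense of any worker, in any job or group. The proof also applies when flat credits are already in place, so raising a flat credit is safe as well.

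In part 2, the intensity $\lambda$ can be read as the probability that the policy is enforced, or as the value to the firm of one dollar of tax credit. The counterexamples have finitely many jobs, costs linear in $\theta$, and concave distributions. Their laissez-faire optimum is unique, and every optimum under $\lambda G$ harms a positive mass of agents. For general payroll policies we show harm at small intensities only. Section~\ref{sec:credits} treats full intensity for increasing credits.

To see why rewarding better jobs is dangerous, suppose the firm pays a high full-time wage to attract non-trait workers. Trait workers can claim this wage by hiding their status. The firm can then offer them a generous part-time job without raising the full-time wage, because the usual information rent is already sunk. Now let a credit favor full-time work, so that the firm wants a larger gap between the two wages. If status were public, she would raise the full-time wage. Under concealment that wage is already higher than she would like, so she cuts the part-time wage. Some part-timers move up on worse terms, and others leave.

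Regularity cannot simply be dropped from part 1. We use atoms in the next example to keep the arithmetic short.

\begin{exmp}
Let $Q=\{1,2\}$, $V=5q$, and $C=5\theta q$, with ties resolved toward the larger job. The trait group has masses $10,12,1$ at $\theta=0,\,0.6,\,0.8$. The non-trait group has mass $100$ at $0.4$. Each of the two units of work earns $5(1-t)F^j(t)$ at threshold $t$. Both optimal non-trait thresholds are $0.4$, so the trait thresholds must satisfy $t_1+t_2\ge0.8$. The best profits from hiring $10$, $22$, and $23$ trait agents are then $60$, $88$, and $73$. The last two are attained at $(0.6,0.6)$ and $(0.8,0)$. A flat credit of $20$ moves the optimum from $(0.6,0.6)$ to $(0.8,0)$, and the payoff of type $0$ falls from $6$ to $4$.
\end{exmp}

The proof of Theorem~\ref{thm:main} runs as follows. For part 1, we merge an optimum under the policy with a laissez-faire optimum, group by group. The union hires more from every group, so Lemma~\ref{lemma:super} forces the union and the lower bound to be optimal in their respective problems. For part 2, we fix a payroll at which $G$ is differentiable and build economies whose laissez-faire payroll is exactly that one. One economy shows that a safe policy cannot favor the bottom job over the top job. A second, in which the concealment constraint binds, shows that it cannot favor the top job either. A third shows that it cannot penalize hiring.

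\section{Contracts under Wage-Based Credits}\label{sec:credits}

We now consider two groups and credits that are paid in full.

\subsection{Under an Increasing Credit}

\begin{thm}\label{thm:credit}
Let $S$ be a non-constant increasing credit. Suppose that $S(q,w')-S(q,w)\le\kappa(w'-w)$ for all $q$ and $w'>w$, where $\kappa<1$. There is a regular two-group economy with two jobs, with unique optima before and after the credit, such that:
\begin{enumerate}
\item without the credit, the principal hires trait agents up to a strictly higher cost type than non-trait agents;
\item with the credit, she offers both groups the original non-trait menu.
\end{enumerate}
Hence trait employment strictly falls, a positive mass of trait agents is strictly worse off, and no agent is better off.
\end{thm}

Together with Theorem~\ref{thm:main}, this shows that a credit in this class is safe in all regular economies if and only if it is flat.

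\subsection{Under the Proportional Credit}

We say that \emph{trait labor supply is concave} if the mass of trait agents willing to take the smallest job is concave in its wage, that is, if $f^T(\theta)/C_\theta(\ql,\theta)$ is non-increasing. When costs are linear in $\theta$, this means that $F^T$ is concave.

\begin{thm}\label{thm:sharp}
Let $0<\tau<1$. Consider a regular two-group economy with concave trait labor supply. Let $n$ be the trait head count in any laissez-faire optimum, and let $n'$ be the trait head count in any optimum under the credit $\tau w$. Then
\[
n'\ \ge\ \frac{2}{3-\tau}\,n.
\]
For every $\tau$, the constant is the best possible, even among economies with two jobs and unique optima.
\end{thm}

The worst-case loss tends to one third as $\tau\to0$. A low rate on a large wage difference is enough to close the entry job, and it does little to encourage entry hiring.

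\begin{exmp}\label{ex:forty}
Let $\tau=0.4$. An entry job produces $1$ and costs $\theta$. A full job produces $21.5$ and costs $17.5+11\theta$. Let $F^N=\min\{10\theta,1\}$ and $F^T=\min\{40\theta,1\}+0.6\,\theta$. This is the case $\sigma=0.1$ of the family solved in the proof of Theorem~\ref{thm:sharp}.
\begin{center}
\begin{tabular}{lcc}
\hline
 & No credit & 40\% credit\\ \hline
Full-job wage, both groups & $18.6$ & $18.6$\\
Entry wage, trait group & $23/55$ & job not used\\
Trait agents in the full job & $1.041$ & $1.060$\\
Trait agents in the entry job & $0.210$ & $0$\\
Trait head count & $1.251$ & $1.060$\\ \hline
\end{tabular}
\end{center}
The credit eliminates about 15\% of the eligible jobs and raises no agent's payoff.
\end{exmp}

\section{Policy Implication}\label{sec:policy}

A government rarely knows a firm's technology or applicant pool. Theorem~\ref{thm:main} shows that it can still guarantee, across all regular economies, that no worker loses. It should reward the number of hires and ignore the terms of employment. The guarantee survives overlapping programs in which workers qualify under several categories and choose which to reveal. It does not extend to targets on workforce shares, because these penalize hiring from the other group.

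The WOTC reimburses a share of wages up to a cap, subject to hours requirements. At a firm where every job clears both the cap and the hours requirements, it is a flat credit, and it is safe under regularity. Across shorter and lower-paid jobs it is increasing but not flat, and Theorem~\ref{thm:credit} applies. In our model the cap therefore protects workers, and the risk comes from the phase-in.

Our results also bear on evaluation. In Example~\ref{ex:forty}, eligible and ineligible workers of the same type receive identical contracts under the credit. Comparing them would show no effect, although the credit has destroyed eligible jobs. Average earnings among employed eligible workers even rise. We do not claim that this mechanism explains the findings of Jain, Mommaerts, and Weaver (2026). It does show that neither equal treatment nor higher average pay establishes that a credit is harmless.

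\section{Conclusion}\label{sec:conclusion}

When workers choose whether to reveal their eligibility, the form of a subsidy decides whether it is sure to do no harm. In regular economies, head-count policies are safe under every evidence structure, and no other Lipschitz payroll policy is safe at every intensity. Wage-based credits are harmless when status is public or unusable, but they can end an employer's own affirmative action when disclosure is voluntary.

Two questions remain. The first is whether part 2 of Theorem~\ref{thm:main} holds at a single fixed intensity for payroll policies that are not additive across workers. The second is whether head-count policies remain safe when disclosure is costly, so that some eligible workers stay hidden.

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{app:pfs}
\subsection{Proofs of Section~\ref{sec:safe}}

\subsubsection*{Proof of Lemma~\ref{lemma:schedule}}
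\begin{proof}
As usual, incentive compatibility within a group is equivalent to $q(\cdot)$ being non-increasing together with the envelope formula $U(\theta)=U(1)+\int_\theta^1C_\theta(q(z),z)\,dz$ (Milgrom and Segal, 2002). Writing $C_\theta(q,z)=\int_0^qm_\theta(x,z)\,dx$ and changing the order of integration gives the formula for $U$. Hence
\begin{align*}
U(\theta)+C(q,\theta)={}&U(1)+\int_0^q m(x,t(x))\,dx\\
&+\int_0^q[m(x,\theta)-m(x,t(x))]^+dx+\int_q^{\qh}[m(x,t(x))-m(x,\theta)]^+dx.
\end{align*}
The second line is non-negative. It vanishes exactly when $t\ge\theta$ below $q$ and $t\le\theta$ above $q$. Every $q$ has such a $\theta$, and for every $\theta$ the job $q(\theta)$ is such a $q$. This proves 1 and 2.

If $U(1)>0$, every type is hired, so $t(0)=1$ and $W(\ql)=U(1)+C(\ql,1)$. If $U(1)=0$, then $W(\ql)=C(\ql,t(0))$. Also, $\qh$ attains the maximum in 2 for $\theta=0$. This proves 3. For 4, integrate $V(q(\theta))-W(q(\theta))$ against $F^j$ and change the order of integration.

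For existence, take a maximizing sequence. By \eqref{eq:profit} the numbers $U^j(1)$ are bounded. By Helly's selection theorem, along a subsequence they converge and each $q^j(\cdot)$ converges pointwise. Wages and profits then converge by dominated convergence. All constraints pass to the limit, since $0$ is isolated in $Q\cup\{0\}$.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:bench}}
\begin{proof}
A menu is determined by a non-increasing $q(\cdot)$ and a number $U(1)\ge0$, subject only to $U(1)=0$ if $q(1)=0$. Take a laissez-faire optimum and an optimum under the credit. Form an upper profile from the pointwise maxima of these data, and a lower profile from the pointwise minima. Both are allowed in either benchmark.

Their thresholds are the pointwise maxima and minima of the original thresholds. By \eqref{eq:profit}, their profits add up to those of the original pair. The upper profile gives each type a weakly larger job and payoff than the optimum under the credit, and hence a weakly larger wage. It therefore collects at least as much credit, so its profit cannot be larger than that of the optimum under the credit. It follows that the lower profile is a laissez-faire optimum. By Lemma~\ref{lemma:schedule}.1, it gives nobody more than the optimum under the credit.
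\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemma:trim}}
\begin{proof}
1. Fix $x\ge\ql$ and $\theta<t(x)$, so that $q(\theta)>x$. Let $a$ be the largest job with $a\le x$. Suppose $\rho(x,\theta)<0$. By Assumption~\ref{assu:size} and constancy on gaps, $v<m(\cdot,\theta)$ on $[a,q(\theta))$. Job $a$ then has a strictly larger surplus than $q(\theta)$ and no larger margin, so type $\theta$ strictly prefers it. This is a contradiction. Letting $\theta\uparrow t(x)$ gives $\rho(x,t(x))\ge0$. If $t(x)=0$, the same inequality follows from $m(x,0)\le v(x)$. Leanness now follows from Lemma~\ref{lemma:schedule}.1.

2. Put $y(q)=V(q)-\max_{a\in Q,\,a\le q}\{V(a)-W(a)\}$ and $W^\downarrow=[y]$. The function $y$ is continuous and non-decreasing in $W$, and $y\le W$ with equality at $\ql$. So the map preserves order, $W^\downarrow\le W$, and $W^\downarrow(\ql)=W(\ql)$. By part 1, $W^\downarrow$ is lean.

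A type who was not hired, or whose job $q=q(\theta)$ has $y(q)=W(q)$, can keep his choice. For any other type, the maximum defining $y(q)$ is attained at some $a<q$, where $y(a)=W(a)$ and $V(a)-W(a)>V(q)-W(q)$. By Lemma~\ref{lemma:schedule}.2, job $a$ is optimal for type $t(a)$ under $W$, and hence under $y$. Since $\theta\le t(a)$, type $\theta$ weakly prefers $a$ to every smaller job and to leaving. He therefore has an optimal job of size at least $a$ under $y$. Its margin is at least $V(a)-W(a)$, which exceeds his original margin.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lemma:super}}
\begin{proof}
Drop the index $j$ and put $R(x,\theta)=[v(x)-m(x,\theta)]F(\theta)$. Then $R_\theta=(f\rho-F)\,m_\theta$. If $t\in(0,1)$ and $\rho(x,t)\ge0$, then for every $r\in[0,1]$,
\begin{equation}\label{eq:tangent}
R(x,t)-R(x,r)\ \ge\ \varphi(x,t)\,[m(x,t)-m(x,r)].
\end{equation}
Indeed, Assumption~\ref{assu:wage} gives $f\rho-F=\varphi\ge\varphi(x,t)$ below $t$, and $f\rho-F\le\varphi\le\varphi(x,t)$ above $t$.

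Let $y^+=\max\{W_1,W_2\}$ and $y^-=\min\{W_1,W_2\}$ on $[0,\qh]$. Almost everywhere, $(y^\pm)'(x)=m(x,r^\pm(x))$, where $(r^+(x),r^-(x))$ is a permutation of $(t_1(x),t_2(x))$. Define $\Pi(y^\pm)=\int R(x,r^\pm(x))\,dx-y^\pm(0)F(1)$. Then
\[
\Pi(y^+)+\Pi(y^-)=\Pi(W_1)+\Pi(W_2).
\]
It remains to show that $\Pi([y^\pm])\ge\Pi(y^\pm)$. We use two observations. First, $V-y^\pm$ is non-decreasing on $Q$, so Lemma~\ref{lemma:trim}.1 applies. Second, $W_1$ and $W_2$ are linear on $[0,\ql]$ and, by Lemma~\ref{lemma:schedule}.3, ordered there. So $y^\pm$ is linear on $[0,\ql]$.

\medskip\noindent\textbf{The union.}
The payoff function of $[y^+]$ is $\max\{U_1,U_2\}$. Thus $\zeta=[y^+]-y^+$ is non-negative on $[0,\qh]$, and by Lemma~\ref{lemma:schedule} it vanishes at $0$ and $\qh$. Implement $[y^+]$ by giving each type his contract from an original menu $i$ that he prefers. At his job $q=q_i(\theta)$ we have $[y^+](q)\le U_i(\theta)+C(q,\theta)=W_i(q)$, so $\zeta(q)=0$.

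Let $(a,b)$ be a component of $\{\zeta>0\}$. No job in it is assigned, so the threshold of $[y^+]$ is a constant $t$ on it. We have $t\in(0,1)$, since otherwise $\zeta'=m(x,t)-m(x,r^+)$ would not change sign. We have $b>\ql$, since $\zeta$ is linear on $[0,\ql]$. Lemma~\ref{lemma:trim}.1 gives $\rho(x,t)\ge0$ for $x$ near $b$, and Assumption~\ref{assu:size} extends this to all of $(a,b)$. The same assumption makes $\varphi(\cdot,t)$ non-increasing and bounded. By \eqref{eq:tangent} and integration by parts,
\[
\int_a^b[R(x,t)-R(x,r^+(x))]\,dx\ \ge\ \int_a^b\varphi(x,t)\,\zeta'(x)\,dx\ =\ -\int_a^b\zeta\,d\varphi(\cdot,t)\ \ge\ 0.
\]
On $\{\zeta=0\}$, the threshold of $[y^+]$ equals $r^+$ almost everywhere. Summing over the components gives $\Pi([y^+])\ge\Pi(y^+)$.

\medskip\noindent\textbf{The lower bound.}
We have $[y^-]\le W_1,W_2$, and $[y^-]\ge y^-$ on $Q$. So $\zeta=[y^-]-y^-$ vanishes on $Q$. By Lemma~\ref{lemma:schedule}.3 and linearity, it also vanishes on $[0,\ql]$. On any other gap $[a,b)$, the threshold of $[y^-]$ is a constant $t$ with $\rho(x,t)\ge0$. If $t\in\{0,1\}$, then $\zeta$ is monotone on the gap and hence zero. Otherwise $\varphi(x,t)$ is constant in $x$, and \eqref{eq:tangent} gives
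\[
\int_a^b[R(x,t)-R(x,r^-(x))]\,dx\ \ge\ \varphi(a,t)\,[\zeta(b)-\zeta(a)]=0.
\]
Summing over the gaps gives $\Pi([y^-])\ge\Pi(y^-)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}, part 1}
\begin{proof}
Let $W=(W^j)$ be a laissez-faire optimum and let $Z=(Z^j)$ be an optimum under $g$. Trimming preserves feasibility and head counts, and it weakly raises profit. So $W^\downarrow$ and $Z^\downarrow$ are optimal as well. In particular, trimming lowers the payoffs of only a null set of agents.

Let $A=W^\downarrow\vee Z^\downarrow$ and $B=W^\downarrow\wedge Z^\downarrow$, group by group. Both profiles are feasible, because both operations preserve order. Since $A\ge Z^\downarrow$, the vectors of head counts satisfy $n(A)\ge n(Z^\downarrow)$. By Lemma~\ref{lemma:super},
\[
\big[\Pi(A)+g(n(A))\big]+\Pi(B)\ \ge\ \big[\Pi(Z^\downarrow)+g(n(Z^\downarrow))\big]+\Pi(W^\downarrow).
\]
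The right side is the sum of the two optimal values. Hence $A$ is optimal under $g$, and $B$ is a laissez-faire optimum. The two claims follow from $B\le Z$ and $A\ge W^\downarrow$.

Finally, $n(B)$ is the componentwise minimum of $n(W)$ and $n(Z)$, and $n(A)$ is at least their maximum. The argument is therefore unchanged if non-negative flat credits are added to both objectives.
\end{proof}

\subsubsection*{Technical Lemmas}

The remaining constructions use \emph{step economies}. There are two groups and jobs $q_1<\dots<q_K$, with
\[
C(q_k,\theta)=c_k+\theta\sum_{l\le k}h_l,\qquad V(q_k)=c_k+\sum_{l\le k}h_le_l.
\]
Here $h_k>0$, $\;0\le c_1\le\dots\le c_K$, $\;e_1\ge\dots\ge e_K>0$, and both $F^j$ are concave. Since $\rho=e_k-\theta$ on the $k$-th gap, step economies are regular.

By Lemma~\ref{lemma:schedule}, a menu is a vector $t_1\ge\dots\ge t_K\ge0$ with $t_k\le1$ for $k\ge2$. The entry $t_k$ is the threshold on the $k$-th gap, except that we add $U(1)/h_1$ to $t_1$. Extend $F^j$ as a constant beyond $1$, and set $t_{K+1}=0$. Job $k$ pays $c_k+\sum_{l\le k}h_lt_l$ and attracts mass $F^j(t_k)-F^j(t_{k+1})$. Payoffs and profit are
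\[
U(\theta)=\sum_kh_k(t_k-\theta)^+,\qquad \Pi^j=\sum_kh_kR^j_k(t_k),\qquad R^j_k(t):=(e_k-t)F^j(t).
\]
Write $t$ for the trait vector and $s$ for the non-trait vector. Feasibility means $\sum_{l\le k}h_l(t_l-s_l)\ge0$ for all $k$. Two facts follow from $R_k'=(e_k-t)f-F$.
\begin{itemize}
\item[(F1)] Let $F$ be concave and strictly increasing on $[0,1]$, and differentiable at $t^\circ<\min\{e_k,1\}$. Then $t^\circ$ is the unique maximizer of $R_k(t)-R_k'(t^\circ)\,t$ over $t\ge0$. Indeed, $R_k'$ is strictly decreasing up to $\min\{e_k,1\}$, and afterward it does not exceed its left limit there.
\item[(F2)] Let $F^N=L\min\{\theta/\sigma,1\}$ with $\sigma<1$ and $e_k>2\sigma$. Then $R^N_k$ has slope at least $L(e_k-2\sigma)/\sigma$ below $\sigma$, and slope $-L$ above $\sigma$.
\end{itemize}

\begin{lemma}\label{lemma:pinned}
Consider a step economy with $K=2$ and $F^N=L\min\{\theta/\sigma,1\}$. Let $0<t_2^\circ<\sigma<t_1^\circ<\min\{e_1,1\}$ satisfy $h_1(t_1^\circ-\sigma)=h_2(\sigma-t_2^\circ)$. Suppose that $F^T$ is strictly increasing, that it is differentiable at $t_1^\circ$ and $t_2^\circ$, and that
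\[
(R^T_1)'(t_1^\circ)=(R^T_2)'(t_2^\circ)=-\Xi,\qquad 0<\Xi<L(e_2-2\sigma)/\sigma .
\]
Then $t=t^\circ$, $s=(\sigma,\sigma)$ is the unique laissez-faire optimum.
\end{lemma}
\begin{proof}
This profile is feasible. For any feasible profile let $\Delta=\sum_kh_k(t_k-s_k)\ge0$. Then
\begin{equation}\label{eq:lagr}
\Pi=\sum_kh_k\big[R^T_k(t_k)+\Xi t_k\big]+\sum_kh_k\big[R^N_k(s_k)-\Xi s_k\big]-\Xi\Delta .
\end{equation}
By (F1) and (F2), the stated profile uniquely maximizes each bracket, and it has $\Delta=0$.
\end{proof}

\begin{lemma}\label{lemma:local}
Consider a step economy with a unique laissez-faire optimum. Let $(u,z)$ be affine coordinates for $(t,s)$ centered at that optimum. Suppose that, near the origin, the points $(u,0)$ are feasible and
\[
\Pi(u,0)=\Pi(0,0)-\sum_i\alpha_iu_i^2,\qquad \Pi(u,z)\le\Pi(u,0)-\ell|z|\quad\text{for feasible }(u,z),
\]
where $\alpha_i,\ell>0$. Let $G$ be a Lipschitz payroll policy whose value at $(u,0)$ is differentiable at $u=0$, with gradient $\gamma$. Then for small $\lambda>0$ an optimum under $\lambda G$ exists, and every such optimum has $z=0$ and $u_i=\lambda\gamma_i/(2\alpha_i)+o(\lambda)$.
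\end{lemma}
\begin{proof}
The feasible set is closed, and only $t_1$ and $s_1$ are unbounded. Profit falls linearly in them, while $G$ grows at most linearly. So for small $\lambda$ optima exist and lie in a fixed compact set. By uniqueness, they converge to the origin as $\lambda\to0$. Since $G$ is locally Lipschitz in $(u,z)$, replacing $z\ne0$ by $0$ is a strict improvement for small $\lambda$. Comparison with $u=0$ then gives $|u|=O(\lambda)$. On that range the objective equals a constant minus $\sum_i\alpha_i(u_i-\lambda\gamma_i/(2\alpha_i))^2$, up to an error $o(\lambda^2)$. The claim follows.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}, part 2}
\begin{proof}
Sufficiency is part 1. For necessity, assume that every $\lambda G$ is safe in every regular two-group economy. Fix jobs $q_1<\dots<q_K$, and let $\Gamma$ be as in \eqref{eq:Gamma}. Let $(w,a,L)$ be a point of differentiability of $\Gamma$ in the open convex set
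\[
\mathcal O=\{0<w_1<\dots<w_K,\ a_k>0\text{ for all }k,\ L>0\},
\]
and put $M=\sum_ka_k$.

In each step we build a step economy whose laissez-faire trait vector $t^\circ$ puts mass $a_k$ on job $k$, and whose non-trait head count is $L$. The $h_k$ are proportional to a small $\varepsilon>0$. We set $c_k=w_k-\sum_{l\le k}h_lt_l^\circ$, which is positive and increasing in $k$ for small $\varepsilon$. The laissez-faire trait wages are then exactly $w$.

\medskip\noindent\textbf{Step 1: If $K\ge2$, then $\Gamma_{a_K}\ge\Gamma_{a_1}$.}
Take $F^T=M\theta$, $\;h_k=\varepsilon$, and $t_k^\circ=(a_k+\dots+a_K)/M$. Let $e_1=3$ and $e_k=2t_k^\circ$ for $k\ge2$. Let $F^N=L\min\{\theta/\sigma,1\}$ with $\sigma=t_K^\circ/2$.

The function $R^T_1$ has slope at least $M$ below $t_1^\circ=1$ and slope $-M$ above it. For $k\ge2$, $R^T_k(t)$ is a constant minus $M(t-t_k^\circ)^2$. With (F2), this shows that $t=t^\circ$, $s_k\equiv\sigma$ is the unique optimum, and the across-group constraints are slack there. Lemma~\ref{lemma:local} applies with $u=(t_k-t_k^\circ)_{k\ge2}$, with $z$ collecting $t_1-1$ and the $s_k-\sigma$, and with
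\[
\alpha_k=\varepsilon M,\qquad \gamma_k=M(\Gamma_{a_k}-\Gamma_{a_{k-1}})+O(\varepsilon).
\]
Suppose $\Gamma_{a_K}<\Gamma_{a_1}$. Then $\sum_k\gamma_k<0$ for small $\varepsilon$, and so $\sum_ku_k<0$ for small $\lambda$. The payoff of every trait agent with $\theta<\sigma$ changes by $\varepsilon\sum_ku_k<0$. This contradicts safety.

\medskip\noindent\textbf{Step 2: If $K=2$, then $\Gamma_{a_2}\le\Gamma_{a_1}$.}
Choose $\sigma\in(0,1/4)$ so small that $e_2:=\sigma(2+M/L)$ satisfies $4Me_2<a_2$. Let $F^N=L\min\{\theta/\sigma,1\}$, and put
\[
h_1=\varepsilon\sigma,\quad h_2=\varepsilon,\quad t_1^\circ=\tfrac12,\quad t_2^\circ=\sigma(\sigma+\tfrac12),\quad \Xi=a_2-4M(e_2-t_2^\circ)\in(0,a_2).
\]
For $\beta\in(0,a_1)$, let $e_1=\frac12+(M-\Xi)/\beta$ and
\[
F^T(\theta)=\min\big\{2a_2\theta/t_2^\circ,\ \ a_2+4M(\theta-t_2^\circ),\ \ M+\beta(\theta-\tfrac12)\big\}.
\]
The three lines attain the minimum strictly at $0$, at $t_2^\circ$, and at $\frac12$, respectively. Hence $F^T(t_2^\circ)=a_2$, $\;F^T(t_1^\circ)=M$, and $(R^T_k)'(t_k^\circ)=-\Xi$ for both $k$. Since $L(e_2-2\sigma)/\sigma=M>\Xi$, Lemma~\ref{lemma:pinned} applies.

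Use the coordinates $u=t_2-t_2^\circ$ and $z=(s_1-\sigma,\,s_2-\sigma,\,\Delta)$. Then $t_1-\frac12$ equals $-u/\sigma$ plus a linear function of $z$. Near the optimum, the first sum in \eqref{eq:lagr} is a constant minus $h_1\beta(t_1-\frac12)^2+4Mh_2u^2$, so its gradient vanishes at the origin. The remaining terms depend only on $z$ and fall at least linearly in $|z|$. Lemma~\ref{lemma:local} therefore applies. Along $z=0$ the top wage is fixed and the entry wage is $w_1-\varepsilon u$, so
\[
\gamma=4M(\Gamma_{a_2}-\Gamma_{a_1})-(\beta/\sigma)\,\Gamma_{a_1}-\varepsilon\,\Gamma_{w_1}.
\]
Suppose $\Gamma_{a_2}>\Gamma_{a_1}$. Then $\gamma>0$ for small $\beta$ and $\varepsilon$. For small $\lambda$ we get $u>0$, $\;t_1<\frac12$, and $t_2<\sigma$. Every trait agent with $\theta\in(\sigma,\frac12)$ is then strictly worse off. This contradicts safety.

\medskip\noindent\textbf{Step 3: If $K=1$, then $\Gamma_{a_1}\ge0$ and $\Gamma_L\ge0$.}
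Take $h_1=\varepsilon$, $\;e_1=1$, $\;F^T=2M\theta$, and $F^N=L\min\{8\theta,(2+4\theta)/3\}$. By (F1), the unique optimum is $t_1=\frac12$, $s_1=\frac14$. Lemma~\ref{lemma:local} applies with $u=(t_1-\frac12,\,s_1-\frac14)$, no $z$, and
\[
\gamma=\big(2M\Gamma_{a_1}+\varepsilon\Gamma_{w_1},\ \tfrac43L\,\Gamma_L\big).
\]
If $\Gamma_{a_1}<0$ or $\Gamma_L<0$, then for small $\varepsilon$ and $\lambda$ the wage of the corresponding group falls. This contradicts safety.

\medskip\noindent\textbf{Step 4: Integration.}
By Rademacher's theorem, the inequalities above hold almost everywhere on $\mathcal O$. A locally Lipschitz function on an open convex set, whose derivative in some direction is non-negative almost everywhere, is non-decreasing in that direction. By continuity, this monotonicity extends to the closure of $\mathcal O$.

By Steps 1 and 2 with $K=2$, we have $G(M\delta_{(q,w)},L)=G(M\delta_{(q',w')},L)$ whenever $q<q'$ and $w\le w'$. Any two contracts have a common upper bound of this kind. So this value is a function $g(M,L)$ alone, and $g$ is non-decreasing by Step 3.

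Now let $\mu$ have total mass $M$ and finitely many contracts, with increasing jobs and non-decreasing wages. Move all the mass of the bottom contract to the top contract, delete the bottom job from the list, and repeat. By Step 1, $G$ never falls, so $G(\mu,L)\le g(M,L)$. Moving the mass of the top contract to the bottom in the same way gives $G(\mu,L)\ge g(M,L)$. Finally, a payroll generated by a menu lies on the graph of the non-decreasing function $W$ over $Q$. It is a weak limit of such finite payrolls with the same mass, and continuity of $G$ completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{sec:credits}}

\subsubsection*{Proof of Theorem~\ref{thm:credit}}
\begin{proof}
Since $S$ is non-decreasing and not constant, there are $q_1<q_2$ and $0\le c_1\le c_2$ such that $S_k:=S(q_k,c_k)$ satisfy $D:=S_2-S_1>0$. Take the step economy with
\begin{gather*}
e_1=\tfrac94,\qquad e_2=2,\qquad h_1=\frac D5,\qquad 0<h_2<\frac{h_1D}{2S_2},\\
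F^T=\min\{4\theta,1\}+b\theta,\qquad F^N=L\min\{2\theta,1\}.
\end{gather*}
We choose $b\in(0,\frac12]$ and $L\ge1$ below. Write $H=h_1+h_2$ and $F=F^T$, and let $\bar t=(h_1t_1+h_2t_2)/H$. Define $\bar s$ in the same way.

\medskip\noindent\textbf{Without the credit.}
On $(\frac14,1)$ we have $(R^T_k)'(t)=be_k-1-2bt$. Define $t^\circ$ by $t_1^\circ-t_2^\circ=\frac18$ and $\bar t^\circ=\frac12$, so that $\frac38<t_2^\circ<\frac12<t_1^\circ<\frac58$. Lemma~\ref{lemma:pinned} applies with $\sigma=\frac12$ and $\Xi=1-2b(1-t_2^\circ)\in(0,1)$. The unique optimum is $t=t^\circ$, $s=(\frac12,\frac12)$.

\medskip\noindent\textbf{With the credit.}
The margins on the two trait jobs, including the credit, are
\[
p_1(t_1)=h_1(e_1-t_1)+S(q_1,c_1+h_1t_1),\qquad p_2(\bar t)=h_1e_1+h_2e_2-H\bar t+S(q_2,c_2+H\bar t).
\]
Both are decreasing. Let $P(\bar t)=p_2(\bar t)F(\bar t)$. The principal's earnings from the trait group fall short of $P(\bar t)$ by
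\begin{equation}\label{eq:short}
(p_2-p_1)\,[F(\bar t)-F(t_2)]-p_1\,[F(t_1)-F(\bar t)].
\end{equation}
If $\bar t\ge1$, the second bracket is zero, and $p_2-p_1\ge h_2(e_2-t_2)>0$ because $S$ is non-decreasing. So \eqref{eq:short} is non-negative. If $\bar t<1$, then $p_2\ge S_2$ and $p_1\le p_1(0)\le S_2-D/2$. By concavity of $F$, the second bracket is at most $h_2/h_1$ times the first. So \eqref{eq:short} is at least $(D/2-S_2h_2/h_1)[F(\bar t)-F(t_2)]$, which is non-negative, and positive unless $t_1=t_2$.

On $[\frac14,\infty)$ we have $P'\le-(1-\kappa)H+b\,p_2(0)$ almost everywhere. Choose $b$ so that this bound is negative. Let $\Lambda$ be a Lipschitz constant of $P$ on $[0,\frac12]$, and choose $L>\Lambda/H$. Feasibility gives $\bar t\ge\bar s$, so
\[
P(\bar t)-P(\tfrac12)\ \le\ \Lambda\,(\tfrac12-\bar s)^+\ \le\ \frac{\Lambda}{H}\sum_kh_k\,|s_k-\tfrac12|.
\]
By (F2), the non-trait profit is below its value at $(\frac12,\frac12)$ by at least $L\sum_kh_k|s_k-\frac12|$. Hence $t=s=(\frac12,\frac12)$ is optimal. Any optimum must have $s=(\frac12,\frac12)$, then $\bar t=\frac12$, and then $t_1=t_2$, so it is unique.

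The trait payoff changes from $\sum_kh_k(t_k^\circ-\theta)^+$ to $H(\frac12-\theta)^+$. It strictly falls on $(t_2^\circ,t_1^\circ)$ and is unchanged elsewhere. The head count falls from $1+bt_1^\circ$ to $1+b/2$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
\noindent\textbf{The bound.}
Assume $n'<n$, as otherwise there is nothing to prove. We first normalize the laissez-faire optimum. Trim it, and then replace each schedule $W$ by $[\min\{W,V\}]$. The result is feasible, and it is lean by Lemma~\ref{lemma:trim}.1. Types with non-negative margins keep their contracts, and all other types now yield a non-negative margin. By optimality the latter have mass zero. So the new profile is optimal and has the same head counts.

Let $t\ge s$ be its trait and non-trait hiring thresholds. Let $t'\ge s'$ be those of the optimum under the credit, so that $t'<t$. Every type hired under laissez-faire now produces a non-negative surplus. By Assumption~\ref{assu:size}, $\rho(0,\theta)\ge0$ for $\theta\le t$, and hence $\rho(0,\theta)>0$ for $\theta<t$. Write $\varphi^j(\theta)$ for $\varphi^j(0,\theta)$, and let $d^j=f^j/C_\theta(\ql,\cdot)$. On $(0,t)$,
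\[
\varphi^j(\theta)=[V(\ql)-C(\ql,\theta)]\,d^j(\theta)-F^j(\theta).
\]
One-sided limits exist by Assumption~\ref{assu:wage}. Since $d^T$ is non-increasing,
\begin{equation}\label{eq:conc}
\varphi^T(t'+)-\varphi^T(t-)\ \ge\ [C(\ql,t)-C(\ql,t')]\,d^T(t'+)+n-n'\ \ge\ 2(n-n').
\end{equation}

\emph{Raising wages under the credit.} Add $\delta$ to the trait schedule. Hired types keep their jobs, which costs $(1-\tau)\delta n'$. New hires take job $\ql$, because $W^T(q)-C(q,\theta)$ is decreasing in $q$ for $\theta>t'$. Their mass divided by $\delta$ tends to $d^T(t'+)$, and each yields at least $V(\ql)-C(\ql,t')-\delta$. This change is feasible, either alone or together with the same change for the non-trait group. Letting $\delta\downarrow0$ gives
\begin{equation}\label{eq:up}
\varphi^T(t'+)+\tau n'\le0,\qquad \varphi^T(t'+)+\tau n'+\varphi^N(s'+)\le0.
\end{equation}

\emph{Cutting all wages under laissez-faire.} By Assumption~\ref{assu:size}, the margin on a hired type is at most
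\[
V(q(\theta))-C(q(\theta),\theta)\ \le\ \rho(0,\theta)\,C_\theta(q(\theta),\theta)\ =\ -\rho(0,\theta)\,U'(\theta)
\]
almost everywhere. If wages fall by at most $\delta$, only types with $U<\delta$ quit. Among hired trait agents, these types lie in an interval that shrinks to $t$. Integrating the bound, the margin lost on trait quits is at most $\delta[\varphi^T(t-)+n]+o(\delta)$. The analogous bound holds for the non-trait group. Cutting all wages of both groups by $\delta$ is feasible and saves $\delta$ on every agent who stays. Hence, if $s>0$,
\begin{equation}\label{eq:down}
\varphi^T(t-)+\varphi^N(s-)\ge0.
\end{equation}

We claim that $s\le t'$. Otherwise $s>s'$, so $\varphi^N(s'+)\ge\varphi^N(s-)$. Then \eqref{eq:conc} and \eqref{eq:down} give $\varphi^T(t'+)+\varphi^N(s'+)>0$, which contradicts \eqref{eq:up}. Thus $s\le t'<t$.

\emph{Cutting only the low trait wages under laissez-faire.} Let $q^*=q^T(s)$. For $x<q^*$, the trait threshold is at least $s$ and the non-trait threshold is at most $s$. So $W^T-W^N$ is non-decreasing on $[\ql,q^*]$, and it is positive at $\ql$ because $t>s$. By continuity there is $\eta>0$ such that, for small $\delta$, it is feasible to cut the trait wage by $\delta$ on all jobs below $q^*+\eta$.

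Each hired trait agent then keeps his job, moves to a larger job, or quits. A move does not lower the margin, because $W^T$ is lean. A type $\theta\in(s,t)$ holds a job of size at most $q^*$. By Lemma~\ref{lemma:schedule}.2, he strictly prefers it to every job of size at least $q^*+\eta$ and to quitting. He therefore keeps it for small $\delta$. So the principal saves at least $\delta[n-F^T(s)]+o(\delta)$. Comparing this with the loss on quits gives
\[
\varphi^T(t-)\ \ge\ -F^T(s)\ \ge\ -n'.
\]
Together with \eqref{eq:conc} and the first inequality in \eqref{eq:up}, this yields $2(n-n')\le(1-\tau)n'$, which is the bound.

\medskip\noindent\textbf{Sharpness.}
Let $b=1-\tau$ and $0<\sigma\le\frac1{10}$. Take the step economy with
\begin{gather*}
h_1=1,\quad h_2=\frac1\sigma,\quad e_1=1,\quad e_2=3\sigma,\quad c_1=0,\quad c_2=\frac{1-3\sigma}{\tau\sigma},\\
F^T=\min\{4\theta/\sigma,1\}+b\theta,\qquad F^N=\min\{\theta/\sigma,1\}.
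\end{gather*}
Put $\omega=\frac{1-3\sigma}{2(1+\sigma)}$, $\;t_1^\circ=\sigma+\omega$, and $t_2^\circ=\sigma-\sigma\omega\in(\sigma/2,\sigma)$. On $(\sigma/4,1)$ we have $(R^T_k)'(t)=be_k-1-2bt$, and $t_1^\circ-t_2^\circ=(e_1-e_2)/2$. Lemma~\ref{lemma:pinned} applies with $L=1$ and $\Xi=1-b(3\sigma-2t_2^\circ)\in(0,1)$. Hence $n=1+b(\sigma+\omega)$.

Since $e_2+\tau c_2/h_2=1$, the principal's earnings from the trait group under the credit are $\sum_kh_k\tilde R(t_k)$, where $\tilde R(t)=b\,(1/b-t)F^T(t)$. We have $\tilde R'(\sigma)=-2b^2\sigma$. Apply \eqref{eq:lagr} with $\tilde R$ in place of $R^T_k$ and with $\Xi=2b^2\sigma\in(0,1)$. By (F1) and (F2), the unique optimum is $t=s=(\sigma,\sigma)$. Hence $n'=1+b\sigma$. As $\sigma\to0$, we have $\omega\to\frac12$ and $n'/n\to2/(3-\tau)$.
\end{proof}
\end{appendices}

\end{document}
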